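\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tp}{T_{\mathrm{part}}}
\newcommand{\Te}{T_{\mathrm{ex}}}
\newcommand{\Agr}{\operatorname{Agr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[A staircase law for community recovery]{Recording Few Oscillators: A Staircase Law for Community Recovery in the Weakly Noisy Kuramoto Model}
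\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recordings of large networks, such as cortical circuits, reach only a tiny fraction of the units. We ask how long such a recording must be to reveal the communities of the recorded units. We consider $N$ identical Kuramoto oscillators on a hidden assortative $d$-regular stochastic block model, started in synchrony and driven by noise weak enough for the fluctuations to be asymptotically Gaussian. A random set of $M$ oscillators is recorded, where $d$ and $M$ are fixed powers of $N$ outside an explicit exceptional set. Let $k$ be the least integer with $Md^k>N$. Up to constant factors, and in units of the relaxation time, the time necessary and sufficient for partial recovery is $\min\{d^{2k}\log N,\,N^2/M\}$, and for exact recovery it is $\min\{d^{2k},\,N^2/M\}\log N$. The optimal time therefore follows a staircase. It is insensitive to $M$ over polynomially long ranges, and then jumps by a factor as large as $d^2$. The lower bounds hold for every estimator. When the model parameters are known, the upper bounds are attained in polynomial time from a single lead matrix, that is, from level two of a path signature.
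\end{abstract}

\maketitle

\section{Introduction}

The structure of a large dynamical network usually has to be inferred from the time series of a few of its components. Two resources then limit what can be learned: the number of recorded components and the length of the recording. This article determines how they trade off for community recovery in a weakly noisy Kuramoto model.

\subsection{Motivation: Neuroscience}

An electrode array samples a very small part of a cortical circuit. A recorded neuron may have no recorded synaptic partner, in which case its correlations with the other recorded neurons are carried by chains of hidden cells. Such subsampling is known to worsen the errors of connectivity estimates~\cite{DF}. One may still hope to sort the recorded units into anatomical communities. An experimenter would then want to know when this is possible, and whether it is better to add electrodes or to record for longer.

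\subsection{Kuramoto Stochastic Block Model}

Nguy\^en, Lee and Stolz~\cite{NLS} study community recovery in the \emph{Kuramoto Stochastic Block Model} (KSBM), in which oscillators are coupled along a random graph with communities. They estimate the communities from lead matrices. They observe that the synchronized steady state hides communities that share a frequency, which they call the \emph{collapsed} case. They leave the conditions for exact and partial recovery open, and ask in particular for the thresholds when only some oscillators are observed. We answer this question for the collapsed steady state with identical frequencies, under weak noise, on a regular version of the block model.

Most rigorous work on recovering communities without seeing edges assumes that all nodes are observed. Schaub, Segarra and Tsitsiklis~\cite{SST} analyze spectral clustering of independent snapshots of a diffusion. Berthet, Rigollet and Srivastava~\cite{BRS} find the sample complexity of a mean-field Ising block model. Closest in aim is the work of Chevallier and Ost~\cite{CO}, who treat one trajectory of $N$ binary chains on a dense random graph. They show that time $N$ is necessary and, up to logarithms, sufficient for a vanishing error rate, and they leave sparse graphs open.

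With hidden nodes, Wai et al.~\cite{Wai} give conditions under which spectral clustering of graph signals succeeds. Matta, Santos and Sayed~\cite{MSS} recover the edges among the observed nodes of a linear diffusion. Malizia, Battiston and Kirkley~\cite{MBK} describe the sample sizes at which correlations at graph distance one and two become visible. To our knowledge, matching bounds on the recording time for a polynomially small sample of a sparse network, and the staircase they form, have not appeared before.

\subsection{Contribution 1: Limits of Recovery under Partial Observation}

Suppose that $M$ of the $N$ oscillators are recorded and that each oscillator has $d$ neighbors. Let $k$ be the least integer with $Md^k>N$. A typical recorded oscillator has no other recorded oscillator within distance $k-1$, but it has many at distance $k$.

There are two natural ways to find its community. One is to detect the individual walks of length $k$ that join it to other recorded oscillators. Each walk creates a correlation of order $d^{-k}$, so this takes time $d^{2k}\log N$. The other is to pool the average correlations, of order $1/N$, over all $M$ recorded oscillators. This takes time $N^2/M$.

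Under the hypotheses of Theorem~\ref{thm:main}, we prove that no method improves on the faster of the two by more than a constant factor. The bound holds even for an observer who is given almost the whole graph and the labels of all the other recorded oscillators.

\subsection{Contribution 2: Optimal Estimation from a Lead Matrix}

Under the same hypotheses, we attain these limits with an algorithm that reads one lead matrix, that of the recording and its delayed copy. Higher levels of the signature can therefore save at most a constant factor in time. The algorithm first discards the largest correlations. These come from rare short walks, and would otherwise dominate the community signal.

Several tools are borrowed. Clustering by counting walks goes back to Massouli\'e~\cite{Mas}, and our exposure of random permutations to Broder and Shamir~\cite{BS}. The lower bound combines Lindeberg's replacement method with the second moment method for mixtures~\cite{IS}. The upper bound uses Tropp's theorem on random submatrices~\cite{Tr08} and a refinement of Lloyd type~\cite{LZ}.

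\subsection{Outline}

Section~\ref{sec:model} defines the model, states the main result (Theorem~\ref{thm:main}), and expresses the covariance of the recording through non-backtracking walks. Section~\ref{sec:limits} gives the lower bounds and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:disc} discusses consequences and limitations. All proofs are in Appendix~\ref{app}.

\section{The Regular KSBM and its Steady State Dynamics}\label{sec:model}

\subsection{Regular Kuramoto Stochastic Block Model}

There are $n$ communities $G_p=\{p\}\times[m]$, $p\in[n]$, and $N=nm$ vertices. Each vertex has $d_{\rm in}$ neighbors in its own community, where $d_{\rm in}$ is even, and $d_{\rm out}$ neighbors in each other community. Put
\[
d=d_{\rm in}+(n-1)d_{\rm out},\qquad \lambda=(d_{\rm in}-d_{\rm out})/d.
\]
We generate this regular block model (compare~\cite{Bri}) as a random lift~\cite{AL}.

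\begin{definition}\label{def:model}
(Regular KSBM)\\
Let $\cB$ be the multigraph on $[n]$ with $d_{\rm in}/2$ loops at each vertex and $d_{\rm out}$ edges between any two distinct vertices. For each edge $s=(p,p')$ of $\cB$, draw an independent uniform permutation $\sigma_s$ of $[m]$, and join $(p,a)$ to $(p',\sigma_s(a))$ for all $a\in[m]$. These $m$ edges are the \emph{lifts} of $s$. Let $\cG$ be the resulting multigraph and $A$ its adjacency matrix, with loops counted twice. For $\kappa,b>0$ and independent Brownian motions $W_u$, the phases solve
\begin{equation}\label{eq:ksbm}
\mathrm d\theta_u=\omega\,\mathrm dt+\frac{\kappa}{d}\sum_vA_{uv}\sin(\theta_v-\theta_u)\,\mathrm dt+b\,\mathrm dW_u,\qquad \theta_u(0)=0.
\end{equation}
Draw $O=\{o_1,\dots,o_M\}$ uniformly without replacement from the vertices, and let $x_i\in[n]$ be the community of $o_i$. The \emph{recording} is $(\theta_{o_i}(t))_{i\in[M],\,0\le t\le T}$.
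\end{definition}

An estimator sees the recording and knows the numerical parameters. It sees neither $\cG$ nor the vertices $o_i$. It returns $\hat x\in[n]^M$, whose \emph{agreement} is
\[
\Agr=\max_{\pi}\frac1M\#\{i:\hat x_i=\pi(x_i)\},
\]
the maximum being over permutations of $[n]$. All limits are taken as $N\to\infty$.

\begin{hypothesis}\label{hyp:scale}
(Polynomial Scaling)\\
The numbers $n\ge2$, $\lambda_0>0$ and $\delta,\mu\in(0,1)$ are fixed, and
\[
\lambda\in[\lambda_0,1-\lambda_0],\qquad d=N^{\delta+o(1)},\qquad M=N^{\mu+o(1)}.
\]
The ratio $(1-\mu)/\delta$ is not an integer, and $k:=\lceil(1-\mu)/\delta\rceil$ satisfies $2k\delta\ne2-\mu$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:noise}
(Weak Noise)\\
We have $b^4NT/\kappa\to0$.
\end{hypothesis}

All thresholds below satisfy $\kappa T\le N^2$. In that range Hypothesis~\ref{hyp:noise} holds as soon as $b^2/\kappa=o(N^{-3/2})$.

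\subsection{Recovery Thresholds}

We say that the parameters lie on a \emph{plateau} if $2k\delta<2-\mu$, and on a \emph{slope} otherwise. Define
\[
\Tp=\min\Big\{d^{2k}\log N,\ \frac{N^2}{M}\Big\},\qquad
\Te=\min\Big\{d^{2k},\ \frac{N^2}{M}\Big\}\log N .
\]

\begin{theorem}\label{thm:main}
(Staircase Law)\\
Consider the regular KSBM under Hypotheses~\ref{hyp:scale} and~\ref{hyp:noise}. There are constants $0<c_*<C_*$, depending only on $n,\lambda_0,\delta,\mu$, with the following properties.
\begin{enumerate}
\item[(a)] If $\kappa T/\Tp\to0$, every estimator has $\Agr\to1/n$ in probability. On a plateau, $\kappa T\le c_*\Te$ suffices for this conclusion.
\item[(b)] If $\kappa T\le c_*\Te$, every estimator has $\Pp(\Agr=1)\to0$.
\item[(c)] If $\kappa T/\Tp\to\infty$, the polynomial-time algorithm of Section~\ref{sec:algo} has $\Agr\to1$ in probability.
\item[(d)] If $\kappa T\ge C_*\Te$, the same algorithm has $\Pp(\Agr=1)\to1$.
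\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:lower} for (a) and (b), and Appendix~\ref{app:upper} for (c) and (d).
\end{proof}

Both thresholds equal $N^{\tau+o(1)}$, where
\[
\tau=\min\Big\{2\delta\Big\lceil\frac{1-\mu}{\delta}\Big\rceil,\ 2-\mu\Big\}.
\]
For example, $\delta=0.3$ gives the following values.
\[
\begin{array}{c|ccccc}
\mu&(0.7,1)&(0.4,0.7)&(0.2,0.4)&(0.1,0.2)&(0,0.1)\\\hline
\tau&0.6&1.2&2-\mu&1.8&2-\mu
\end{array}
\]
The number of steps is unbounded as $\delta\to0$.

\subsection{Analysis of the Dynamics}

We assume Hypothesis~\ref{hyp:scale} from now on. Fix $\eps>0$ so small that, for large $N$,
\begin{equation}\label{eq:eps}
Md^{k-1}\le N^{1-4\eps},\qquad Md^k\ge N^{1+4\eps},\qquad N^{8\eps}\le d,M\le N^{1-4\eps},
\end{equation}
and $d^{2k}$ and $N^2/M$ differ by a factor of at least $N^{4\eps}$. Put $R=\lceil\log^2N\rceil$ and $\rho=1-\lambda_0/2$.

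We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a fixed power of $\log N$. The operator norm is $\|\cdot\|$ and the Euclidean or Hilbert--Schmidt norm is $\|\cdot\|_2$. The sum and the maximum of the absolute values of the entries are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

\subsubsection{Non-Backtracking Walks}

Let $P=A/d$, let $J=\one\one^\top/N$, and let $\Pi$ be the projection onto vectors that are constant on communities. Then $P\Pi=\Pi P=J+\lambda(\Pi-J)$.

Every edge, including a loop, consists of two mutually inverse arcs. A walk is \emph{non-backtracking} if no arc is followed by its inverse. There are $\nu_r=d(d-1)^{r-1}$ such walks of length $r\ge1$ from each vertex, and we give each the weight $1/\nu_r$. Let $Q_r(u,v)$ be the total weight of those from $u$ to $v$. Put $Q_0=I$ and $Q_r(u,U)=\sum_{v\in U}Q_r(u,v)$. The matrices $Q_r$ are symmetric and stochastic, and
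\begin{equation}\label{eq:rec}
Q_1=P,\qquad PQ_r=\tfrac{d-1}{d}\,Q_{r+1}+\tfrac1d\,Q_{r-1}\quad(r\ge1).
\end{equation}
Hence $Q_r=q_r(P)$ for polynomials $q_r$. Induction gives $|q_r(\lambda)|\le\rho^r$ for large $d$, and $q_r(\lambda)=\lambda^r+o(1)$ for fixed $r$. Moreover,
\begin{equation}\label{eq:w}
P^\ell=\sum_{r\le\ell}w_{\ell r}Q_r,\qquad \sum_rw_{\ell r}=1,\qquad 0\le w_{r+2j,r}\le\Big(\frac{r+2j}{d}\Big)^j .
\end{equation}
Here $w_{\ell r}$ is the probability that simple random walk on the $d$-regular tree is at distance $r$ after $\ell$ steps. It vanishes when $\ell-r$ is odd.

\begin{lemma}\label{lem:walks}
(Walk Counts)\\
For all $u,v$ and $1\le r\le R$, we have $\E Q_r(u,v)\lessapprox1/N$. For any fixed set $O$ of at most $M$ vertices, with probability at least $1-N^{-2}$ we have $\|P-P\Pi\|\lesssim\sqrt{\log N/d}$ and
\begin{equation}\label{eq:walks}
Q_r(u,v)\lesssim d^{-h}+N^{\eps-1},\qquad Q_r(u,O)\lesssim d^{-h}+MN^{\eps-1}
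\end{equation}
for all $u,v$, all $0\le h\le k+1$ and all $r\ge h$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:dyn}.
\end{proof}

We call a graph with these last properties \emph{typical}. A typical graph has $\|P-J\|\le\rho$ and, by~\eqref{eq:eps},
\begin{equation}\label{eq:typ}
\begin{gathered}
Q_r(u,O)\lesssim d^{-\min(r,k-1)},\qquad Q_r(u,O)\lesssim N^{-3\eps}\quad(r\ge1),\\
Q_r(u,v)\lesssim N^{-4\eps}M/N\quad(r\ge k).
\end{gathered}
\end{equation}

\subsubsection{Gaussian Fluctuations}

Rescaling time replaces $(\kappa,b^2,T)$ by $(1,b^2/\kappa,\kappa T)$, so we take $\kappa=1$. The recording is then equivalent to that of $\vartheta=(\theta-\omega t)/b$.

\begin{lemma}\label{lem:lin}
(Gaussian KSBM)\\
On a typical graph, the law of $\vartheta$ on $[0,T]$ is within total variation $O(b^2\sqrt{NT})$ of that of the solution of
\begin{equation}\label{eq:lin}
\mathrm d\vartheta=-(I-P)\vartheta\,\mathrm dt+\mathrm dW,\qquad\vartheta(0)=0.
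\end{equation}
\end{lemma}
\begin{proof}
Appendix~\ref{app:dyn}.
\end{proof}

By Hypothesis~\ref{hyp:noise}, it suffices to prove Theorem~\ref{thm:main} for~\eqref{eq:lin}. We use this model in the rest of the article. Put $X_u(t)=\vartheta_u(t)+\int_0^t\vartheta_u$, let $\bar X$ be the average of the $X_u$ over all $N$ vertices, and put $Y_u=X_u-\bar X$.

\begin{lemma}\label{lem:cov}
(Covariance of the Recording)\\
The recording is a function of $(Y_O,\bar X)$, and $\bar X$ is independent of $(Y,\cG,O)$. Given a typical $\cG$ and $1\le T\le N^2$, the centered Gaussian family $\int f\,\mathrm dY_o$, for $o\in O$ and $f\in L^2[0,T]$, has a covariance operator $\Sigma$ with
\[
\Big\|\Sigma-\sum_{r=0}^R(Q_r-J)_{OO}\otimes H_r\Big\|_2\le\frac1N .
\]
The self-adjoint operators $H_r$ do not depend on $\cG$. They satisfy $\|H_0-I\|=o(1)$, and $\|H_r\|\lesssim r$ and $\|H_r\|_2\lesssim r\sqrt T$ for $r\ge1$.
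\end{lemma}
\begin{proof}
Appendix~\ref{app:dyn}.
\end{proof}

\section{Limits of Community Detection}\label{sec:limits}

By Lemma~\ref{lem:cov}, it is enough to prove lower bounds for an observer of $Y_O$. We show that one label stays hidden even when all the others are known.

\begin{proposition}\label{prop:one}
(One Hidden Label)\\
Fix $x_1,\dots,x_{M-1}$, and let $\Pp_p$ be the law of $(Y_{o_i})_{i\in[M]}$ given these labels and $x_M=p$. There are constants $c,C>0$ such that, if $1\le T\le c\,\Te$, then for large $N$, all $p,p'\in[n]$ and all events $F$,
\begin{align}
|\Pp_p(F)-\Pp_{p'}(F)|&\le C\sqrt{TM}/N+N^{-\eps/2},\label{eq:tv}\\
\Pp_p(F)&\le N^{-\eps/2}+e^{CTM/N^2}\big(\Pp_{p'}(F)+N^{-\eps/2}\big)^{1/2}.\label{eq:lr}
\end{align}
\end{proposition}
\begin{proof}
Appendix~\ref{app:one}.
\end{proof}

The obstacle is that, for a fixed graph, the last oscillator can be strongly dependent on the others well before time $\Te$. Its label is hidden only after averaging over its unknown edges.

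We therefore build $\cG$ from a smaller lift by cutting one random edge above each edge of $\cB$. We show that these cuts perturb the covariance almost additively. We then replace the perturbations by their means one at a time. This leaves a Gaussian model in which the label changes the covariance by only $O(\sqrt{TM}/N)$.

The next lemma bounds the cost of one replacement. Write $\cN(\Sigma)$ for the centered Gaussian law with covariance $\Sigma$. If $\Sigma$ is not positive definite, let $\cN(\Sigma)=\cN(I)$.

\begin{lemma}\label{lem:mix}
(Averaging a Covariance)\\
Let $\Sigma$ be a symmetric matrix with $\|\Sigma-I\|\le1/4$. Let $\Delta$ be a random symmetric matrix with $\|\Delta\|\le1/8$ and $\|\Delta\|_2^2\le\eta$, and let $\Delta'$ be an independent copy. Put
\[
\chi^2=\E\langle\Delta,\Delta'\rangle^2,\qquad\psi^2=\E\|\Delta\|^2\;\E\|\Delta\|_2^2 .
\]
With an absolute constant $C$,
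\[
\TV\big(\E\,\cN(\Sigma+\Delta-\E\Delta),\,\cN(\Sigma)\big)\le Ce^{C\eta}(\chi+\psi).
\]
If $\Delta$ is deterministic, the density of $\cN(\Sigma+\Delta)$ with respect to $\cN(\Sigma)$ has second moment at most $\exp(C\|\Delta\|_2^2)$. In particular, these two laws are within total variation $O(\|\Delta\|_2)$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:one}.
\end{proof}

\section{Path Signatures for Community Detection}\label{sec:algo}

\subsection{Lead Matrix}

For a path $y$ starting at $0$, the lead matrix is the antisymmetric part of level two of its signature,
\[
L_{ij}=\frac12\int(y_i\,\mathrm dy_j-y_j\,\mathrm dy_i).
\]
Take $T$ to be an integer, and let $\xi_t=\vartheta_O(t+1)-\vartheta_O(t)$. The \emph{lead--lag path}~\cite{FHL} consists of two copies of the sampled recording. For each $t$, the leading copy (indices $i^+$) moves by $\xi_t$, and then the lagging copy (indices $i^-$) does the same. Direct integration gives
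\[
\hat C_{ij}:=\frac{L_{i^+j^-}+L_{j^+i^-}}{T}=\frac1T\sum_{t=0}^{T-1}\xi_t(i)\,\xi_t(j).
\]
To describe $\hat C$, let
\[
\phi(y)=\int_0^1e^{-s(1-y)}\,\mathrm ds=\sum_{\ell\ge0}\alpha_\ell y^\ell,\qquad \gamma_r=\sum_\ell\alpha_\ell w_{\ell r}.
\]
The $\alpha_\ell$ are positive and sum to one. By~\eqref{eq:w}, $\phi(P)=\sum_r\gamma_rQ_r$, where $\gamma_r\ge0$, $\sum_r\gamma_r=1$ and $\sum_r|\gamma_r-\alpha_r|\to0$. Let $\one_p\in\{0,1\}^M$ be the indicator of $\{i:x_i=p\}$.

\begin{lemma}\label{lem:lead}
(Concentration of the Lead Matrix)\\
Let $\Xi=\hat C-\phi(P)_{OO}$ and $T\ge\log N$. With probability tending to one,
\[
\|\Xi\|_\infty\lesssim\sqrt{\log N/T},\qquad\max_p\|\Xi\one_p\|_\infty\lesssim\sqrt{M\log N/T},
\]
and, if $T\ge M$, also $\|\Xi\|\lesssim\sqrt{M/T}$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

\subsection{Community Estimation Algorithm}

The algorithm estimates the restriction to $O$ of the matrix
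\[
K=\sum_{r\ge k}c_rQ_r:=\begin{cases}Q_k&\text{on a plateau},\\ \sum_{r\ge k}\gamma_rQ_r&\text{on a slope}.\end{cases}
\]
Put $a_0=\sum_rc_r$ and $a_1=\sum_rc_rq_r(\lambda)$. These numbers depend only on the known parameters, and $a_1\gtrsim1$.

\begin{enumerate}
\item If $\hat C_{ij}>M/N$, set $\hat K_{ij}=0$. Otherwise set $\hat K_{ij}=\hat C_{ij}$ on a slope. On a plateau, let $\hat K_{ij}$ be the multiple of $1/\nu_k$ nearest to $\hat C_{ij}/\gamma_k$.
\item Form $\tilde Z=\big(N\hat K-(a_0-a_1)\one\one^\top\big)/(na_1)$ and its best rank-$n$ approximation $\hat Z$.
\item Let $\varrho=\frac1{10}\sqrt{M/n}$, and repeat the following $n$ times. Pick a remaining row of $\hat Z$ that has at least $M/(2n)$ remaining rows within distance $2\varrho$. Remove all remaining rows within distance $4\varrho$ of it, and make them a cluster. Leftover rows get arbitrary labels.
\item Repeat $\lceil\log_2M\rceil+1$ times the simultaneous update $\hat x_i\leftarrow\arg\max_p\sum_{j:\hat x_j=p}\tilde Z_{ij}$.
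\end{enumerate}

The target of step 2 is the block matrix $Z_{ij}=\mathbb I\{x_i=x_j\}$.

\begin{lemma}\label{lem:block}
(Block Pattern)\\
Let $\cE=\tilde Z-Z$. There is a constant $C$ such that the following hold with probability tending to one. On a plateau, if $T\ge Cd^{2k}\log N$, then $\|\cE\|$ and $\max_p\|\cE\one_p\|_\infty$ are $o(M)$. On a slope, if $T\ge N^2/M$, then
\[
\frac{\|\cE\|}{M}\lesssim\frac{N}{\sqrt{MT}}+o(1),\qquad
\max_p\frac{\|\cE\one_p\|_\infty}{M}\lesssim\frac{N\sqrt{\log N}}{\sqrt{MT}}+o(1).
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

\section{Discussion}\label{sec:disc}

Without noise, the synchronized state of~\eqref{eq:ksbm} carries no information. Theorem~\ref{thm:main} shows that arbitrarily weak noise changes this, and that the required time does not depend on the noise level. Recovery does not need edges between recorded units either. For $k\ge2$, almost no recorded oscillator has a recorded neighbor.

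The theorem also answers the question of experimental design within this model. On a plateau, adding oscillators saves at most a constant factor in time until $M$ passes $N/d^{k-1}$. The passage from chance level to exact recovery also takes only a constant factor in time there. On a slope, electrodes and time can be exchanged at a fixed product $MT$, and exact recovery costs an extra factor $\log N$.

Our assumptions leave several problems open. Hypothesis~\ref{hyp:noise} makes the nonlinearity statistically invisible, and we prove nothing at a fixed noise level, with unequal frequencies, or during the transient. The lower bound uses the regularity of the graph. In the block model with independent edges, an oscillator's own autocovariance reveals local degrees, and this additional information would have to be controlled. Finally, we have not determined the sharp constants or the behavior at the excluded exponents.

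\appendix
\section{Proofs and Technical Results}\label{app}

\subsection{Walks and Dynamics}\label{app:dyn}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
The matrix $A-\E A$ is a sum of $nd/2$ independent centered symmetric matrices of norm at most $4$, and $\E P=P\Pi$. The matrix Bernstein inequality~\cite{Tr12} gives the spectral bound with probability at least $1-N^{-3}$.

A non-backtracking walk from $u$ is the lift of a unique non-backtracking walk of $\cB$, which we call a \emph{word}. Suppose that at most $f$ edges of $\cG$ have been revealed. Reveal step by step the lift from $u$ of a word of length $r$, where $f+r\le m/2$. A step along an unrevealed edge is \emph{fresh}. It lands uniformly on one of at least $m/2$ vertices.

Suppose that the lift has a fresh step and ends in a set $U$. Since the walk does not backtrack, its last fresh step lands in $U$, or on an endpoint of an edge revealed earlier, or on its own starting point. Hence
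\begin{equation}\label{eq:fresh}
\Pp(\text{the lift has a fresh step and ends in }U)\le\frac{2r(|U|+2f+2r+1)}{m}.
\end{equation}
Taking $f=0$ and $U=\{v\}$ proves the bound on $\E Q_r(u,v)$.

The case $h=0$ of~\eqref{eq:walks} is trivial. Fix $1\le h\le k+1$, a vertex $u$, and a set $U$ that is either a singleton or $O$. Let $\mathcal W$ be a set of words of length $h$ with $|\mathcal W||U|\le N^{1-\eps}$. Call a sequence of words in $\mathcal W$ \emph{free} if each lift from $u$ ends in $U$ and uses an edge not used by the preceding lifts.

By~\eqref{eq:fresh}, the expected number of free sequences of length $j$ is at most $(C_jN^{-\eps})^j$. This is below $N^{-k-6}$ for a suitable constant $j$. If there is no such sequence, then a maximal free sequence covers fewer than $jh$ edges, and every lift ending in $U$ stays on these edges. There are then at most $(2jh)^h$ such lifts.

The $\nu_h$ words from the community of $u$ can be split into $O(1+\nu_h|U|N^{\eps-1})$ sets $\mathcal W$. A union bound over these sets and over $u,U,h$ proves~\eqref{eq:walks} for $r=h$. For $r>h$, conditioning on the first $r-h$ steps gives $Q_r(u,U)\le\frac d{d-1}\max_vQ_h(v,U)$.
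\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Under~\eqref{eq:lin}, the difference $\vartheta_v-\vartheta_u$ is centered Gaussian with variance at most $1/(1-\rho)$. The true drift of $\vartheta_u$ is $\sum_vP_{uv}b^{-1}\sin(b(\vartheta_v-\vartheta_u))$, and $|b^{-1}\sin(by)-y|\le b^2|y|^3/6$. By Girsanov's theorem and Jensen's inequality, the relative entropy of the linear law with respect to the true law is at most
\[
\frac{b^4}{72}\int_0^T\sum_{u,v}P_{uv}\,\E(\vartheta_v-\vartheta_u)^6\,\mathrm dt\lesssim b^4NT.
\]
Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
We have $\vartheta_u(t)=\int_0^te^{-(t-s)}\,\mathrm dX_u(s)$ and $\mathrm dX=P\vartheta\,\mathrm dt+\mathrm dW$. As $P$ is doubly stochastic, $\bar X$ is a fixed function of the average $\bar W$, whereas $Y$ is a function of $\cG$ and $W-\bar W\one$. This gives the first assertion.

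Let $\mathcal K$ be the operator $\mathcal Kf(t)=\int_0^te^{-(t-s)}f(s)\,\mathrm ds$ on $L^2[0,T]$. It satisfies $\|\mathcal K\|\le1$ and $\|\mathcal K\|_2\le\sqrt T$. We have $\dot Y=\sum_{a\ge0}\big((P^a-J)\otimes\mathcal K^a\big)\dot W$, so
\[
\Sigma=\sum_{\ell\ge0}(P^\ell-J)_{OO}\otimes F_\ell,\qquad F_\ell=\sum_{a+a'=\ell}\mathcal K^a(\mathcal K^*)^{a'}.
\]
Here $F_0=I$, and $\|F_\ell\|\le\ell+1$ and $\|F_\ell\|_2\le(\ell+1)\sqrt T$ for $\ell\ge1$. The terms with $\ell>R$ have total Hilbert--Schmidt norm at most $\sqrt{MT}\sum_{\ell>R}(\ell+1)\rho^\ell\le1/N$. In the other terms, substitute~\eqref{eq:w} and put $H_r=\sum_{\ell=r}^Rw_{\ell r}F_\ell$. The bounds on $H_r$ follow from $w_{r+2j,r}\le(R/d)^j$.
\end{proof}

\subsection{One Hidden Label}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $B,B'$ be symmetric with norms at most $1/3$. The densities of $\cN(I+B)$ and $\cN(I+B')$ with respect to $\cN(I)$ have inner product $\det(I-BB')^{-1/2}$, by a Gaussian integral. Expanding the logarithm gives
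\begin{equation}\label{eq:det}
\det(I-BB')^{-1/2}=e^{y+z},\qquad y=\tfrac12\langle B,B'\rangle,\qquad|z|\le\|BB'\|_2^2\le\|B\|^2\|B'\|_2^2 .
\end{equation}
Taking $B=B'=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ proves the deterministic statement.

For the random statement, take $B=\Sigma^{-1/2}(\Delta-\E\Delta)\Sigma^{-1/2}$ and an independent copy $B'$. The squared total variation is at most $\E e^{y+z}-1$. We have $\E y=0$ and $|y|,|z|\lesssim\eta$, so
\[
\E e^{y+z}-1\le e^{C\eta}\,(\E y^2+\E|z|).
\]
By~\eqref{eq:det}, $\E|z|\lesssim\psi^2$.

Finally, $4\E y^2=\|\E(B\otimes B)\|_2^2$ and $\chi^2=\|\E(\Delta\otimes\Delta)\|_2^2$, where the tensors are viewed as positive operators on the Hilbert space of matrices. Centering decreases such an operator, and the map $\Delta\mapsto\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ has norm at most $4/3$. Hence $\E y^2\lesssim\chi^2$.
\end{proof}

We now prepare the proof of Proposition~\ref{prop:one}, assuming $1\le T\le c\,\Te$ with $c\le1$. It suffices to treat events $F$ determined by the integrals of a finite-dimensional subspace of $L^2[0,T]$, because such events approximate all others. Compression to this subspace preserves the bounds of Lemma~\ref{lem:cov}. We therefore treat all operators as matrices. No constant will depend on their dimension.

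\subsubsection{Inserting the Last Oscillator}

The law of $\cG$ is invariant under relabeling within communities. We may thus assume that $O'=\{o_1,\dots,o_{M-1}\}$ is a fixed set that avoids the \emph{new vertices} $*_j=(j,m)$, $j\in[n]$, and that $o_M=*_p$. We denote this last index by $*$.

Removing $m$ from the cycles of each $\sigma_s$ gives a random lift $\cG'$ with $m-1$ vertices per community. Its walk matrices are denoted by $Q'_r$. Except on the event that some $\sigma_s$ fixes $m$, which has probability $O(d/N)$ given $\cG'$, we recover $\cG$ as follows. Independently for each edge $s$ of $\cB$, \emph{select} a uniform lift $e_s$ in $\cG'$. If it joins $u\in G_j$ to $v\in G_{j'}$, replace it by the edges $\{*_j,v\}$ and $\{u,*_{j'}\}$. We use this construction, at a cost of $O(d/N)$ in total variation.

Call an edge of $\cG'$ \emph{good} if both endpoints are at distance at least $k-1$ from $O'$. At most $2Md^{k-2}$ vertices are closer than this. Hence there are $O(Md^{k-1})$ bad edges, and some $e_s$ is bad with probability $O(Md^{k-1}/N)=O(N^{-4\eps})$.

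For an arc $\vec e$ of $\cG'$ and $o\in O'$, let $g_r(\vec e)(o)$ be the probability that a non-backtracking random walk which first crosses $\vec e$ is at $o$ after $r$ further steps. Then $g_r(\vec e)(o)\le2Q'_r(v,o)$, where $v$ is the head of $\vec e$. A word has at most one lift ending at $o$, so for every arc $\vec s$ of $\cB$,
\begin{equation}\label{eq:lift}
\sum_{\vec e\text{ lifting }\vec s}g_r(\vec e)(o)\le1 .
\end{equation}

For an edge $e$ and $r\ge1$, we define two nonnegative symmetric matrices indexed by $O'\cup\{*\}$. The matrix $S_r(e)$ is supported on the entries $(*,o)$ and $(o,*)$, and $V_r(e)$ is supported on $O'\times O'$:
\[
S_r(e)(*,o)=\frac1d\sum_{\vec e:\ \text{tail in }G_p}g_{r-1}(\vec e)(o),\qquad
V_r(e)=\frac1d\sum_{\vec e}\ \sum_{a+a'=r-1}g_a(\vec e^{\,-1})\,g_{a'}(\vec e)^\top .
\]
The outer sums run over the arcs of $e$. Thus $S_r(e)$ weighs the walks of length $r$ that leave $G_p$ or move within it along $e$ at their first step. The matrix $V_r(e)$ weighs the walks of length $r$ through $e$, counted once per crossing.

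Extend $Q'_r$ by zero at $*$, restrict all matrices to $O'\cup\{*\}$, and put
\begin{gather*}
\Sigma_0=(I-J)\otimes H_0+\sum_{r=1}^R(Q'_r-J)\otimes H_r,\\
\Delta_s=\mathbb I\{e_s\text{ good}\}\sum_{r=1}^R\big(S_r(e_s)-V_r(e_s)\big)\otimes H_r .
\end{gather*}
Given $\cG'$, the $\Delta_s$ are independent. The matrix $\Sigma_0$ does not depend on $p$. If $\cG'$ is typical, then $\|\Sigma_0-I\|=o(1)$, by the row sum bound in~\eqref{eq:typ} and $\|J_{OO}\|=M/N$.

\begin{lemma}\label{lem:add}
(Additivity)\\
Outside an event of probability $\lessapprox N^{-\eps}$, we have $\|\Sigma-\Sigma_0-\sum_s\Delta_s\|_2\lessapprox N^{-3\eps}$.
\end{lemma}
\begin{proof}
All walks in this proof are non-backtracking. Put
\[
\Omega=\sum_{r=1}^R\sum_{j,j'}Q_r(*_j,*_{j'}),\qquad\zeta^2=\max_{j,\ r\le R}\ \sum_{o\in O'}Q_r(*_j,o)^2 .
\]
There are three correspondences that preserve length.
\begin{itemize}
\item Walks of $\cG'$ with no selected step correspond to walks of $\cG$ that avoid the new vertices.
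\item Walks of $\cG'$ whose only selected step is the first correspond to walks of $\cG$ that meet a new vertex only at the start.
\item Walks of $\cG'$ whose two selected steps are the first and the last correspond to walks of $\cG$ that meet new vertices only at the two ends. We call these \emph{segments}. Those of length at most $R$ have total weight at most $\Omega$.
\end{itemize}
We use them to bound $E_r=Q_r-Q'_r-\sum_s(S_r(e_s)-V_r(e_s))$ on $O'\cup\{*\}$.

The entry $(*,*)$ of $E_r$ is at most $\Omega$. In the rest of row $*$, the walks of the second kind cancel. What remains are walks of $\cG$ that return to a new vertex, and walks of $\cG'$ that take a second selected step. Each family has total weight at most $\Omega$, as one sees by stopping at the first such return or step.

On $O'\times O'$, a walk of $\cG'$ with $j$ selected steps has coefficient $1-j$ in $Q'_r-\sum_sV_r(e_s)$. The walks with $j=0$ cancel against those counted in $Q_r$, and the walks with $j=1$ do not appear. A walk with $j\ge2$ contains $j-1$ segments. A segment of length $\ell$ has at most $r$ possible positions and $(d-1)^{r-\ell}$ extensions in each, and $(d-1)^{r-\ell}/\nu_r=1/\nu_\ell$. These walks therefore contribute at most $r\Omega$ to $\|E_r\|_1$.

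Finally, the walks of $\cG$ from $o$ to $o'$ through a new vertex have weight at most
\[
2\sum_j\sum_{a=1}^{r-1}Q_a(o,*_j)\,Q_{r-a}(*_j,o').
\]
This matrix has Hilbert--Schmidt norm at most $2nr\zeta^2$. Altogether $\|E_r\|_2\lessapprox\Omega+\zeta^2$.

By Lemma~\ref{lem:walks} and Markov's inequality, the following hold outside an event of probability $\lessapprox N^{-\eps}$: the graph $\cG$ is typical, all $e_s$ are good, $\Omega\le N^{\eps-1}$, and $Q_r(*_j,O')\le N^\eps M/N$ for all $j$ and all $r\le R$. When all $e_s$ are good, $Q_r(*_j,O')=0$ for $r<k$. So~\eqref{eq:walks} with $h=k$ gives
\[
\zeta^2\lesssim(d^{-k}+N^{\eps-1})\,N^{-3\eps}.
\]
Since $\sqrt T\lessapprox\min\{d^k,N/\sqrt M\}$ and $M\ge N^{8\eps}$, we obtain $\sqrt T(\Omega+\zeta^2)\lessapprox N^{-3\eps}$. Lemma~\ref{lem:cov} concludes the proof.
\end{proof}

In the next two lemmas $\cG'$ is fixed and typical, and expectations are taken over the selected edges. Put $\Sigma_p=\Sigma_0+\sum_s\E\Delta_s$.

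\begin{lemma}\label{lem:avg}
(Averaging the Selected Edges)\\
If $c$ is small enough, then $\|\Sigma_p-I\|=o(1)$ and
\[
\TV\Big(\E\,\cN\big(\Sigma_0+\textstyle\sum_s\Delta_s\big),\ \cN(\Sigma_p)\Big)\lesssim N^{-\eps}.
\]
Moreover, $\sum_s\|\Delta_s\|\le1/8$ except with probability $O(\exp(-N^\eps/8))$.
\end{lemma}
\begin{proof}
Let $\vec e$ be an arc of a good edge. Then $g_r(\vec e)=0$ for $r<k-1$, and $\|g_r(\vec e)\|_1\lesssim d^{1-k}$ for $r\ge k-1$ by~\eqref{eq:typ}. For $r\ge k$, \eqref{eq:typ} and~\eqref{eq:eps} also give $\|g_r(\vec e)\|_\infty\lesssim N^{-8\eps}d^{1-k}$, and hence $\|g_r(\vec e)\|_2\lesssim N^{-4\eps}d^{1-k}$. Consequently
\[
\sum_{r\le R}(r+1)\|g_r(\vec e)\|_2\lesssim d^{1-k},\qquad
\sum_{r=1}^Rr\big(\|S_r(e)\|_2+\|V_r(e)\|_2\big)\lesssim d^{-k}.
\]
Let $D_s=\mathbb I\{e_s\text{ good}\}\sum_{r=1}^R(S_r(e_s)+V_r(e_s))$. We deduce that, for a constant $C_0$,
\[
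\|D_s\|_2\lesssim d^{-k},\qquad\|\Delta_s\|\lesssim d^{-k},\qquad\|\Delta_s\|_2^2\le\eta:=C_0Td^{-2k}.
\]

By~\eqref{eq:lift}, each entry of $\E D_s$ in row $*$ is $\lessapprox1/(Nd)$. The same bound holds for each row sum of its block $O'\times O'$. Therefore
\begin{equation}\label{eq:meanD}
\E\|D_s\|_1\lessapprox\frac{M}{Nd},\qquad\|\E D_s\|_2^2\lessapprox\frac{M}{(Nd)^2}.
\end{equation}
Since $S_r$ and $V_r$ are nonnegative, for an independent copy $(\Delta'_s,D'_s)$ we have
\[
\|\Delta_s\|\lessapprox\|D_s\|_2,\qquad\|\Delta_s\|_2\lessapprox\sqrt T\,\|D_s\|_2,\qquad
|\langle\Delta_s,\Delta'_s\rangle|\lessapprox T\langle D_s,D'_s\rangle .
\]
There are $nd/2$ indices $s$. By~\eqref{eq:meanD}, $\sum_s\E\|\Delta_s\|\le N^{-\eps}$, which gives $\|\Sigma_p-I\|=o(1)$. As each $\|\Delta_s\|\le N^{-\eps}$, we also get $\E\exp(N^\eps\sum_s\|\Delta_s\|)\le e^{2}$. This proves the last assertion.

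For $\Delta=\Delta_s$, the quantities in Lemma~\ref{lem:mix} satisfy
\[
\chi_s^2\le\eta\,\E|\langle\Delta_s,\Delta'_s\rangle|\lessapprox\eta\,T\,\|\E D_s\|_2^2\lessapprox\frac{\eta TM}{(Nd)^2}
\]
and
\[
\psi_s\lessapprox\sqrt T\,\E\|D_s\|_2^2\lesssim\sqrt T\,d^{-k}\,\E\|D_s\|_1\lessapprox\sqrt\eta\,\frac{M}{Nd}.
\]
Now replace each $\Delta_s$ in turn by $\E\Delta_s$, conditioning on the other terms. Outside the exponentially unlikely event above, Lemma~\ref{lem:mix} applies at each step. The total cost is
\[
\lessapprox e^{C\eta}\Big(\sqrt{\eta TM/N^2}+\sqrt\eta\,\frac MN\Big)+d\,e^{-N^\eps/8}.
\]
We have $\eta\le C_0c\log N$. Also $\eta TM/N^2\lessapprox N^{-4\eps}$, because $d^{2k}$ and $N^2/M$ differ by a factor of at least $N^{4\eps}$. The cost is thus $\lessapprox N^{CC_0c-2\eps}$, which is at most $N^{-\eps}$ for small $c$.
\end{proof}

\begin{lemma}\label{lem:means}
(Dependence on the Label)\\
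For all $p,p'\in[n]$, we have $\|\Sigma_p-\Sigma_{p'}\|_2\lesssim\sqrt{TM}/N$.
\end{lemma}
\begin{proof}
Only the matrices $S_r$ depend on $p$. Summing over all arcs with tail in $G_p$ gives
\[
\sum_s\E\big[\mathbb I\{e_s\text{ good}\}\,S_r(e_s)(*,o)\big]=\frac{Q'_r(o,G_p)-\beta_r(o)}{m-1},
\]
where $\beta_r(o)\in[0,1]$ is the contribution of the arcs of bad edges. For $r\ge k$, the count of bad edges and~\eqref{eq:typ} give
\[
\|\beta_r\|_2^2\le\|\beta_r\|_1\lesssim d^{-1}\cdot Md^{k-1}\cdot d^{1-k}=M/d.
\]
Furthermore,
\[
Q'_r(o,G_p)=\tfrac1n+q_r(\lambda)\big(\mathbb I\{o\in G_p\}-\tfrac1n\big),\qquad|q_r(\lambda)|\le\rho^r .
\]
The term $1/n$ cancels in $\Sigma_p-\Sigma_{p'}$. Hence
\[
\|\Sigma_p-\Sigma_{p'}\|_2\lesssim\frac{\sqrt{TM}}{N}\sum_{r=1}^Rr\big(\rho^r+\mathbb I\{r<k\}+d^{-1/2}\big)\lesssim\frac{\sqrt{TM}}{N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
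Combine Lemmas~\ref{lem:add} and~\ref{lem:avg} with the deterministic part of Lemma~\ref{lem:mix}. For every $p$, this gives
\[
\Big|\Pp_p(F)-\E\big[\mathbb I\{\cG'\text{ typical}\}\,\cN(\Sigma_p)(F)\big]\Big|\lessapprox N^{-\eps},
\]
where the expectation is now over $\cG'$, whose law does not depend on $p$. By Lemmas~\ref{lem:means} and~\ref{lem:mix}, the laws $\cN(\Sigma_p)$ and $\cN(\Sigma_{p'})$ are within total variation $O(\sqrt{TM}/N)$. This proves~\eqref{eq:tv}. The same lemmas and the Cauchy--Schwarz inequality give
\[
\cN(\Sigma_p)(F)\le e^{CTM/N^2}\,\cN(\Sigma_{p'})(F)^{1/2}.
\]
Averaging over $\cG'$ with Jensen's inequality proves~\eqref{eq:lr}.
\end{proof}

\subsection{Impossibility of Recovery}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
A longer recording can only help, so assume $T\ge1$. The indices are exchangeable, so Proposition~\ref{prop:one} applies to each $i\in[M]$. Let $x_{-i}$ denote the labels other than $x_i$. Given $x_{-i}$, each value of $x_i$ has prior probability $1/n+O(M/N)$.

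(a) Under either assumption, $T\le c_*\Te$ and $TM/N^2\to0$. By~\eqref{eq:tv}, the law of $x_i$ given the data and $x_{-i}$ is within expected total variation $o(1)$ of the uniform law. Fix an estimator and a permutation $\pi$, and put $\iota_i=\mathbb I\{\hat x_i=\pi(x_i)\}-1/n$. For $j\ne i$, the variable $\iota_j$ is determined by the data and $x_{-i}$. Hence $\E\iota_i\iota_j=o(1)$ uniformly, and $M^{-1}\sum_i\iota_i\to0$ in $L^2$. There are only $n!$ permutations, so $\Agr\to1/n$.

(b) Fix $i$, the labels $x_{-i}$, and two distinct labels $p,p'$. Let $F$ be the event that the density of $\Pp_{p'}$ is less than $N^{-\eps/2}$ times that of $\Pp_p$. Then $\Pp_{p'}(F)\le N^{-\eps/2}$. As $TM/N^2\le c_*\log N$, inequality~\eqref{eq:lr} gives
\[
\Pp_p(F)\le N^{-\eps/2}+2N^{Cc_*-\eps/4},
\]
which tends to zero for small $c_*$.

With probability tending to one, there are therefore at least $M/2$ indices $i$ at which changing $x_i$ alone gives a labeling whose posterior probability is at least $\frac12N^{-\eps/2}$ times that of $x$. The posterior probability of $x$ is then at most $4N^{\eps/2}/M\to0$. Consequently
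\[
\E\max_y\Pp(x=y\mid Y_O)\le\Big(\E\sum_y\Pp(x=y\mid Y_O)^2\Big)^{1/2}\longrightarrow0,
\]
because the expectation on the right is the expected posterior probability of the true labeling. Finally, $\Pp(\Agr=1)$ is at most $n!$ times the left side.
\end{proof}

\subsection{Community Estimation}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
Condition on $\cG$ and $O$, and diagonalize $P$. An eigenvalue $y=1-a<1$ gives an Ornstein--Uhlenbeck process with rate $a$. Its increment on $[t,t+1]$ has variance
\[
\phi(y)-\frac{(1-e^{-a})^2}{2a}\,e^{-2at},
\]
and the subtracted terms sum over $t\ge0$ to at most $1/2$. For $y=1$ the variance is $\phi(1)=1$. Thus $\|\E\hat C-\phi(P)_{OO}\|\le1/T$.

Each mode is obtained from its driving white noise by subtracting a convolution with $ae^{-at}$, which has norm at most one. So the Gaussian vector $(\xi_t)_{t<T}$ has covariance at most $4I$. For unit vectors $v,v'$, the variable $v^\top\hat Cv'$ is then a quadratic form in a standard Gaussian vector, with operator norm at most $4/T$ and Hilbert--Schmidt norm at most $4/\sqrt T$. The Hanson--Wright inequality~\cite{RV} gives
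\[
\Pp\big(|v^\top(\hat C-\E\hat C)v'|>z\big)\le2\exp\big(-cT\min\{z,z^2\}\big).
\]
Union bounds over the coordinate vectors, the normalized vectors $\one_p$, and a $1/4$-net of the unit sphere give the three claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Assume that $\cG$ is typical and that the bounds of Lemma~\ref{lem:lead} hold. In both regimes, $\|\Xi\|_\infty\lesssim N^{-3\eps}M/N$ by~\eqref{eq:eps}.

\emph{Thresholding.} Call $(i,j)$ \emph{close} if $o_i$ and $o_j$ are at distance less than $k$, including the case $i=j$. By~\eqref{eq:typ}, each $i$ belongs to $O(1)$ close pairs. A close pair has
\[
\phi(P)(o_i,o_j)\gtrsim d^{1-k}\ge N^{4\eps}M/N.
\]
Any other pair has
\[
\phi(P)(o_i,o_j)=\sum_{r\ge k}\gamma_rQ_r(o_i,o_j)\lesssim N^{-4\eps}M/N.
\]
So $\hat C_{ij}>M/N$ holds exactly for the close pairs.

On a plateau, $d^k\le N/\sqrt M$. By~\eqref{eq:walks} with $h=k+1$, the terms with $r>k$ then sum to $o(d^{-k})$. If the constant $C$ is large, also $\|\Xi\|_\infty\le\gamma_k/(4\nu_k)$. Rounding therefore returns $Q_k(o_i,o_j)$ exactly for each pair that is not close.

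In both regimes we obtain
\begin{equation}\label{eq:Khat}
\hat K=K_{OO}+\Xi'+E,
\end{equation}
where $\Xi'=0$ on a plateau and $\Xi'=\Xi$ on a slope. The symmetric matrix $E$ is supported on the close pairs, and its entries are $O(N^{-3\eps}M/N)$. Its absolute row sums, and hence its norm, are $o(M/N)$.

\emph{Sampling.} Write $K=K\Pi+K^\perp$. Since $K\Pi=a_0J+a_1(\Pi-J)$,
\[
N(K\Pi)_{OO}=(a_0-a_1)\one\one^\top+na_1Z .
\]
On the spectrum of $P$ we have $|q_r|\le1$, so~\eqref{eq:rec} gives $|q_r(y)|\le2|y|+2/d$ there for $r\ge1$. Together with Lemma~\ref{lem:walks} and~\eqref{eq:typ}, this yields
\[
\|K^\perp\|\le N^{-\eps},\qquad\|K^\perp\|_\infty\lesssim N^{-4\eps}\frac MN,\qquad
\max_v\|K^\perp(v,\cdot)\|_2^2\le2\|K^\perp\|_\infty .
\]

These three bounds do not involve $O$. Fix a graph that satisfies them, and suppose first that each vertex belongs to $O$ independently with probability $M/N$. Tropp's theorem~\cite[Theorem 1.1]{Tr08} implies that, for any symmetric $N\times N$ matrix $B$ and $q=2\log N$,
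\[
\big(\E\|B_{OO}\|^q\big)^{1/q}\lesssim q\|B\|_\infty+\sqrt{qM/N}\,\max_v\|B(v,\cdot)\|_2+\frac MN\|B\| .
\]
By Markov's inequality, $\|K^\perp_{OO}\|\lesssim N^{-\eps}M/N$ with probability at least $1-N^{-2}$.

Next, $\sum_{v\in G_p}K^\perp(u,v)=0$ for all $u$ and $p$. Bernstein's inequality and a union bound give
\[
\max_{u,p}\Big|\sum_{v\in O\cap G_p}K^\perp(u,v)\Big|\le N^{-\eps}\frac MN
\]
with probability at least $1-N^{-2}$. The event $|O|=M$ has probability at least $1/(N+1)$. Both bounds therefore hold with probability tending to one for a uniform set of size $M$.

Finally, \eqref{eq:Khat} gives $\cE=\frac N{na_1}(K^\perp_{OO}+\Xi'+E)$. The claims now follow from Lemma~\ref{lem:lead}, noting that $T\ge N^2/M\ge M$ on a slope.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
With probability tending to one, every community has $(1+o(1))M/n$ recorded members. Suppose that $\|\cE\|\le\beta M$, where $\beta$ is below a small constant depending on $n$.

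The matrix $\hat Z-Z$ has rank at most $2n$ and norm at most $2\beta M$. Hence $\|\hat Z-Z\|_2^2\le8n\beta^2M^2$. Call row $i$ \emph{accurate} if $\|\hat Z_i-Z_i\|_2\le\varrho$. All but $O(\beta^2M)$ rows are accurate. Rows of $Z$ from different communities are at distance at least $10\varrho$.

A row picked in step 3 is within $2\varrho$ of a remaining accurate row. Its cluster thus contains all accurate rows of that community, and no other accurate row. The accurate rows of any community not yet removed are valid picks. So step 3 ends with $O(\beta^2M)$ errors, after renaming the clusters.

Suppose that the current labeling has $f\le M/(10n)$ errors, and let $\hat\one_p$ be the indicator of $\{i:\hat x_i=p\}$. Then $(Z\hat\one_p)_i$ is at least $0.8M/n$ for $p=x_i$, and at most $0.1M/n$ otherwise. An update in step 4 can therefore mislabel $i$ only if
\begin{equation}\label{eq:err}
|(\cE\hat\one_p)_i|\ge M/(3n)\quad\text{for some }p.
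\end{equation}
As $\sum_p\|\hat\one_p\|_2^2=M$, this happens for at most $9n^2\beta^2M$ indices. The number of errors thus stays $O(\beta^2M)$. Under the assumption of (c), Lemma~\ref{lem:block} allows $\beta=o(1)$, which proves (c).

Under the assumption of (d) with $C_*$ large, Lemma~\ref{lem:block} also gives $\max_p\|\cE\one_p\|_\infty\le M/(12n)$. Then~\eqref{eq:err} forces $|(\cE(\hat\one_p-\one_p))_i|\ge M/(4n)$. As $\sum_p\|\hat\one_p-\one_p\|_2^2=2f$, at most $32n^2\beta^2f\le f/2$ errors remain after the update. After $\lceil\log_2M\rceil+1$ updates there are none.
\end{proof}

\end{document}
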